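# Learning Subspaces and Subgroups from Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Stephan and Ye showed that, for general classes of r.e. languages, a team which synchronizes only finitely often loses some classes with every additional stream. We determine how far this separation can be strengthened to algebraic classes. For classes of r.e. subspaces over a recursive field $F$, and teams in which every member must succeed, $n$ streams are weaker than $n-1$ streams exactly when some $F$-space has an irredundant cover by $n$ subspaces. Over infinite fields this never happens. Over the field with $q$ elements it happens for all $n\ge 2q$ and, below $2q$, exactly at the sizes of minimal blocking sets in projective spaces of order $q$. For an odd prime $p$, the first two losses are at $p+1$ and $3(p+1)/2$ streams. For classes of subspaces we also solve the inclusion problem between teams in which one member must succeed. For classes of subgroups of a recursive group, every explanatorily learnable class is learnable from two streams, while a loss at each $n\ge3$ occurs already among finitely generated subgroups of $\mathrm{SL}_4(\mathbb Z)$.

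## 1 Introduction

Suppose that several observers collect linear relations satisfied by some system, and that each relation is eventually found by one of them. An observer then knows all linear combinations of the relations on its own list, so it can reconstruct data which were sent to somebody else. We ask to what extent this makes up for a lack of communication.

The formal setting is Gold's identification in the limit [8], in the distributed form introduced by Jain, Stephan and Ye [13]. The elements of a recursively enumerable (r.e.) language are spread over $n$ streams, each read by one learner. The learners may pool their data finitely often. A class is $[m,n]\mathbf{StreamEx}$-learnable if at least $m$ of them always converge to a correct index.

Two results of [13] mark the extremes. For indexed families, explanatory learnability implies $[n,n]\mathbf{StreamEx}$-learnability for every $n$ [13, Theorem 8]. For general classes and every $r$, some $[r,r]\mathbf{StreamEx}$-learnable class is not $[1,n]\mathbf{StreamEx}$-learnable for any $n>r$ [13, Theorem 14]. The witnesses for the second result are self-describing sets of numbers. One might expect that they could be recoded as subspaces or subgroups. We show that such witnesses exist only for certain $r$, and we characterize these $r$.

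In related work, Stephan and Ventsov [18] studied the learning of substructures from text, and Harizanov and Stephan [11] studied the learning of r.e. subspaces. Both papers concern a single learner. The correspondence between covers and blocking sets is well known in finite geometry [1, 15]. To our knowledge it has not been connected with learning from streams before.

Section 2 fixes the model. In Section 3 we show that streams can be added without loss as long as no new size of irredundant cover becomes available (Theorem 8).

Section 4 contains the matching lower bound. Every irredundant cover of a vector space by $c\ge2$ subspaces yields a uniformly r.e. class which all members of a team can learn from fewer than $c$ streams, but which is not $[1,n]\mathbf{StreamEx}$-learnable for any $n\ge c$ (Theorem 10). This gives our main characterization, Theorem 11. It also shows that [13, Theorem 8] does not extend from uniformly recursive to uniformly r.e. classes.

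In Section 5 we translate the characterization into numbers. For example, let the field have seven elements and let all members be required to succeed. Then teams with $1,\dots,7$ streams have the same power, teams with $8,\dots,11$ streams share a strictly smaller power, and from the twelfth stream on every further stream causes a loss.

In Section 6 we show that only the first of these plateaus survives when a single successful member suffices (Theorem 15). In Section 7 we treat groups. The separation of [13, Theorem 14] can be witnessed by finitely generated groups of $4\times4$ integer matrices for every $r\ge2$, but by no class of subgroups of a recursive group for $r=1$ (Theorem 16).

## 2 Preliminaries and Model for Learning Substructures

Let $W_0,W_1,\dots$ be an acceptable numbering of the r.e. sets and let $K$ be the halting problem. The symbol $\subset$ denotes proper inclusion. A *text* $T$ is an infinite sequence of numbers and pause symbols $\#$. Its prefix of length $t$ is $T[t]$, and $\mathrm{ctnt}(T)$ is the set of numbers in it. A *streamed text* for $L$ is a tuple $T=(T_1,\dots,T_n)$ of texts whose contents have union $L$. Its *segments* are the tuples $T[t]=(T_1[t],\dots,T_n[t])$, and $|T[t]|=t$.

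**Definition 1 (Jain, Stephan and Ye [13]).** A *team* consists of total recursive members $M_1,\dots,M_n$. At time $t$, the member $M_i$ receives $T_i[t]$ and the *synchronized data* $T[sync_t]$. From these it computes a hypothesis and decides whether to make a *request*. Here $sync_0=0$, and $sync_{t+1}$ is $t$ if some member makes a request at time $t$ and is $sync_t$ otherwise.

The team $[m,n]\mathbf{StreamEx}$-*learns* a class if, on every streamed text for a language $L$ of the class, there are finitely many requests and at least $m$ members converge to an index for $L$.

All our targets are nonempty, so we treat "no conjecture" as an index for $\emptyset$. The criterion $[1,1]\mathbf{StreamEx}$ is ordinary explanatory learning, $\mathbf{Ex}$. We recall that $[n,n]\mathbf{StreamEx}\subseteq[r,r]\mathbf{StreamEx}$ for $r\le n$ [13, Proposition 3].

For a recursive field $F$, let $V_F$ be the space of finitely supported sequences over $F$, coded effectively by numbers. Let $[m,n]\mathbf{StreamEx}_F$ consist of the $[m,n]\mathbf{StreamEx}$-learnable classes of subspaces of $V_F$. A *substructure* is a subspace of $V_F$ or a subgroup of a fixed recursive group, that is, a group with recursive domain and operation. The substructure generated by $X$ is $\langle X\rangle$.

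**Definition 2.** A *cover* of a vector space or group $L$ is a finite family of subspaces or subgroups, respectively, with union $L$. It is *irredundant* if each member has a *private* element, which lies in no other member. Let $D(F)$ be the set of all $c\ge2$ such that some $F$-space has an irredundant cover of size $c$.

Every cover has an irredundant subcover. Every size in $D(F)$ occurs in finite dimension, since one can choose a private vector from each member and restrict the cover to their span. The following is folklore; see [6] for (b).

**Fact 3.** (a) *No group is the union of two proper subgroups.*

(b) *If $F$ is infinite, then $D(F)=\emptyset$. If $F$ has $q$ elements, then $\min D(F)=q+1$.*

The minimum is attained by a *pencil*, which consists of the $q+1$ hyperplanes containing a given subspace of codimension two.

We use a variant of the stabilizing sequences of [3, 7, 13]. An *$X$-extension* of a segment $\sigma$ is obtained by appending equally many symbols from $X\cup\{\#\}$ to each component. We write $M_i(\sigma)$ for the hypothesis of $M_i$ at time $|\sigma|$.

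**Definition 4.** Let $S$ be a set of members. The pair $(\sigma,S)$ is *stable on $X$* if, on every $X$-extension of $\sigma$ and at all times from $|\sigma|$ on, nobody makes a request and each $M_i$ with $i\in S$ outputs $M_i(\sigma)$. We write $(\sigma,s)$ for $(\sigma,\{s\})$.

It is not required that $\mathrm{ctnt}(\sigma)\subseteq X$. Stability passes to subsets of $X$ and to $X$-extensions of $\sigma$. Its failure has a finite witness, so it is an r.e. condition when $X$ is r.e.

**Fact 5 (based on [3] and [13, Fact 5]).** *If a team $[1,n]\mathbf{StreamEx}$-learns $L$, then some $(\sigma,s)$ with $\mathrm{ctnt}(\sigma)\subseteq L$ is stable on $L$.*

**Proof.** Otherwise, visit the members cyclically. At a visit to $M_s$, take an $L$-extension which causes a request or a mind change of $M_s$, and then append the next symbol of a text for $L$ to every stream. On the resulting streamed text for $L$, either there are infinitely many requests or all members diverge. □

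For a finite sequence $\alpha$, let $M_i^\sigma(\alpha)$ be the hypothesis of $M_i$ when its own input is $\sigma_i\alpha$ and the synchronized data are those at time $|\sigma|$ of the run on $\sigma$. Thus $M_i^\sigma$ is an ordinary learner from text.

**Lemma 6.** *Suppose that $(\sigma,S)$ is stable on each of $X_1,\dots,X_n$ and that $\mathrm{ctnt}(T_i)\subseteq X_i$ for all $i$. Then on $(\sigma_1T_1,\dots,\sigma_nT_n)$ there is no request from time $|\sigma|$ on, and $M_i$ outputs $M_i^\sigma(T_i[t])$ at time $|\sigma|+t$. For $i\in S$ this hypothesis is $M_i(\sigma)$.*

**Proof.** Suppose inductively that there was no request at times $|\sigma|,\dots,|\sigma|+t-1$. At time $|\sigma|+t$, the member $M_i$ has the same input as on the $X_i$-extension which appends $T_i[t]$ to stream $i$ and pauses to the others. All claims for this time follow from stability on $X_i$. □

## 3 Some Simulation Results

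A learner can test stability on the whole substructure generated by its data. The next lemma shows that a team can agree on a pair which passes all these tests.

**Lemma 7.** *For every team $M$ of $r$ members and every $n$, there is a protocol for $n$ members with the following property. Let $T$ be a streamed text for a substructure $L$ which $M$ $[1,r]\mathbf{StreamEx}$-learns. Then the $n$ members make finitely many requests and converge to a common pair $(\sigma,s)$ with $\mathrm{ctnt}(\sigma)\subseteq L$ which is stable, for $M$, on each $\langle\mathrm{ctnt}(T_j)\rangle$.*

**Proof.** For finite $X$, let $\langle X\rangle_t$ be the set of values, on arguments from $X$, of the first $t$ linear forms or group words. Say that $X$ *$t$-refutes* $(\sigma,s)$ if a failure of stability is witnessed by a $\langle X\rangle_t$-extension with at most $t$ new symbols per stream. This is decidable.

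Fix an effective list of all pairs $(\sigma,s)$. At time $t$, let $u=sync_t$ and $Y=\mathrm{ctnt}(T[u])$. The *candidate* is the first pair, among the first $u$ pairs, whose content lies in $Y$ and which $Y$ does not $u$-refute. Member $j$ makes a request if there is no candidate or if $\mathrm{ctnt}(T_j[t])$ $t$-refutes the candidate.

By Fact 5 there is a first pair which has content in $L$ and is stable on $L$. It is never refuted, because $L$ is a substructure. Every earlier pair with content in $L$ is refuted once $u$ is large. So for all large $u$ this first pair is the candidate, and it causes no request. Hence there are finitely many requests. The final candidate exists and is never refuted by any stream, as required. □

**Theorem 8.** *Let $\mathcal L$ be a class of substructures and let $1\le r<n$.*

(a) *Suppose that no $L\in\mathcal L$ has an irredundant cover of a size $c$ with $r<c\le n$. If $\mathcal L\in[r,r]\mathbf{StreamEx}$, then $\mathcal L\in[n,n]\mathbf{StreamEx}$.*

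(b) *Suppose that no $L\in\mathcal L$ has an irredundant cover of a size $c$ with $1<c\le n$. If $\mathcal L\in[m,r]\mathbf{StreamEx}$ and $1\le k\le n/r$, then $\mathcal L\in[km,n]\mathbf{StreamEx}$.*

**Proof.** Run the protocol of Lemma 7 for the given team, and let $(\sigma,s)$ be its limit on a streamed text $T$ for $L\in\mathcal L$. The substructures $\langle\mathrm{ctnt}(T_j)\rangle$ cover $L$.

(a) By assumption, at most $r$ of them suffice to cover $L$. Continue the streams of $\sigma$ with texts for these substructures, and any remaining streams with pauses. This gives a streamed text for $L$ on which, by Lemma 6, $M_s$ keeps the hypothesis $M_s(\sigma)$. All members of $M$ succeed, so this is an index for $L$. It therefore suffices that every new member outputs $M_s(\sigma)$ for the current candidate.

(b) Now one of the substructures is $L$, so $(\sigma,s)$ is stable on $L$. Continue stream $s$ with a text for $L$ and all other streams with pauses. By Lemma 6, each $M_i$ outputs the sequence $M_i^\sigma(\#^t)$, $t=0,1,\dots$. This includes $M_s$, whose hypothesis is constant. So at least $m$ of these $r$ sequences converge to indices for $L$. For each $i$, let $k$ new members output $M_i^\sigma(\#^t)$ at time $t$, using the current candidate. □

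## 4 Relationship between Streams and Covers

We now show that every irredundant cover can be used against a team. Let $F$ be finite. Suppose that $V_F$ is effectively decomposed into finite-dimensional *blocks* $E_0,E_1,\dots$ and possibly one further direct summand. Let $\pi_x$ be the projection onto $E_x$. Suppose also that a set $\mathcal P_x$ of subspaces of $E_x$ can be computed from $x$. The following lemma adapts the simple-set construction in the proof of [13, Theorem 15].

**Lemma 9.** *There is a partial recursive function $\psi$, with $\psi(x)\in\mathcal P_x$ on its domain, such that the r.e. subspace*
$$B=\sum_{x\in\mathrm{dom}(\psi)}\psi(x)$$
*has the following property for every team. If $(\sigma,S)$ is stable on an r.e. subspace $L\supseteq B$, then for infinitely many $x\notin\mathrm{dom}(\psi)$ it is stable on $L+P$ for all $P\in\mathcal P_x$.*

**Proof.** Let $R_0,R_1,\dots$ list the r.e. sets of pairs $(x,P)$ with $P\in\mathcal P_x$, and enumerate them in parallel. Each $e$ acts at most once. It acts when it first finds $(x,P)\in R_e$ with $x>2e$ and $\psi(x)$ still undefined, and it then sets $\psi(x)=P$. At most $k$ of the numbers $0,\dots,2k$ enter $\mathrm{dom}(\psi)$, so this domain is coinfinite.

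The pairs $(x,P)$ such that $(\sigma,S)$ is not stable on $L+P$ form an r.e. set $R_e$. It contains no pair $(x,\psi(x))$, because $L+\psi(x)=L$. Hence $e$ never acts, and every $x>2e$ outside $\mathrm{dom}(\psi)$ is as required. □

Lemma 9 keeps a team from synchronizing. We must also keep each member from finding the target alone. For this we let the target contain the graph of a linear map, of which each member sees only a proper restriction.

**Theorem 10.** *Suppose $c\in D(F)$. There is a uniformly r.e. class $\mathcal L$ of subspaces of $V_F$ such that*

(a) *for every $r<c$, $\mathcal L$ is $[r,r]\mathbf{StreamEx}$-learnable with a bounded number of synchronizations;*

(b) *for every $n\ge c$, $\mathcal L$ is not $[1,n]\mathbf{StreamEx}$-learnable.*

**Proof.** By Fact 3, $F$ has a finite number $q$ of elements. Let $H_1,\dots,H_c$ be an irredundant cover of a finite-dimensional space $U$. Identify $V_F$ with $\bigoplus_x E_x$, where $E_x=U\oplus F^x$. For a linear map $\lambda:U\to F^x$ and a subspace $H\subseteq U$, let
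$$\Gamma_x(\lambda,H)=\{(u,\lambda(u)):u\in H\}\subseteq E_x .$$
Let $\mathcal P_x$ consist of all $\Gamma_x(\lambda,H_i)$, and take $\psi$ and $B$ from Lemma 9. The class $\mathcal L$ consists of $B$ and all spaces
$$A_{x,\lambda}=B+\Gamma_x(\lambda,U)\qquad(x\in\mathbb N,\ \lambda:U\to F^x\text{ linear}).$$
It is uniformly r.e.

(a) Call a set $X$ *wide at $x$* if no single $H_i$ contains the $U$-components of all vectors in $\pi_x(X)$. A subset of $B$ is nowhere wide, and a subset of $A_{x,\lambda}$ can be wide only at $x$. With $Y$ denoting the content of the synchronized data, each member acts as follows.

- If $Y$ is nowhere wide, it conjectures $B$. It makes a request if its own data are wide somewhere.
- If $Y$ is wide at $x$, where $x$ is least, it conjectures $B+\langle\pi_x(Y)\rangle$. It makes a request if it has seen a vector $v$ with $\pi_x(v)\notin\langle\pi_x(Y)\rangle$.

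The target $B$ is learnt without requests. Let the target be $A_{x,\lambda}$, and choose private vectors $u_i\in H_i$. Since $r<c$, two of the vectors $(u_i,\lambda(u_i))\in E_x$ appear in the same stream, which is then wide at $x$. So $Y$ becomes wide at $x$ with the first synchronization. Each later synchronization increases the dimension of $\langle\pi_x(Y)\rangle$, which is at most $2\dim U$. The final conjecture is $B+\pi_x(A_{x,\lambda})$, and this equals $A_{x,\lambda}$ because $\pi_x(B)\subseteq B$.

(b) Suppose that a team of $n\ge c$ members $[1,n]\mathbf{StreamEx}$-learns $\mathcal L$. By Fact 5, some $(\sigma,s)$ with content in $B$ is stable on $B$. By Lemma 9 there is an $x\notin\mathrm{dom}(\psi)$ with $q^x>n$ such that $(\sigma,s)$ is stable on $B+P$ for all $P\in\mathcal P_x$. For each such $P$, fix a text for $B+P$.

Given $\lambda:U\to F^x$, continue stream $i$ of $\sigma$ with the fixed text for $B+\Gamma_x(\lambda,H_i)$ if $i\le c$, and with pauses if $i>c$. Since the $H_i$ cover $U$, this is a streamed text for $A_{x,\lambda}$. These targets are pairwise distinct, because $A_{x,\lambda}\cap E_x=\Gamma_x(\lambda,U)$.

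By Lemma 6, the hypotheses of $M_i$ depend only on the restriction of $\lambda$ to $H_i$ if $i\le c$, and do not depend on $\lambda$ if $i>c$. As $H_i$ is proper, each restriction has at least $q^x$ linear extensions to $U$, and $M_i$ succeeds for at most one of them. Thus each member succeeds for at most a fraction $q^{-x}$ of all $\lambda$. Since $nq^{-x}<1$, there is a $\lambda$ for which all members fail, a contradiction. □

Theorems 8 and 10 together give the characterization.

**Theorem 11.** *For every recursive field $F$ and $1\le r<n$, the following are equivalent.*

(a) $[r,r]\mathbf{StreamEx}_F=[n,n]\mathbf{StreamEx}_F$.

(b) *Every uniformly r.e. class in $[r,r]\mathbf{StreamEx}_F$ is in $[1,n]\mathbf{StreamEx}_F$.*

(c) *There is no $c\in D(F)$ with $r<c\le n$.*

**Proof.** Clearly (a) implies (b). Theorem 10 shows that (b) implies (c). Theorem 8(a) and the inclusion recalled after Definition 1 show that (c) implies (a). □

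By [13, Theorem 18], $[m,n]\mathbf{StreamEx}=[n,n]\mathbf{StreamEx}$ for $m/n>2/3$. So Theorem 11 characterizes all inclusions, for classes of subspaces, between criteria whose success ratios exceed $2/3$.

**Remark 12.** Theorem 10(b) remains true if a successful member only has to output indices for the target from some time on, without converging to one index. The proof needs only a pair $(\sigma,\emptyset)$ which is stable on $B$. The argument for Fact 5 supplies one whenever the number of requests is finite on every streamed text for $B$.

## 5 Covers versus Blocking Sets

Let $F$ have $q$ elements. A *blocking set* in the projective space $\mathrm{PG}(d,q)$, $d\ge1$, is a set of points which meets every hyperplane. It is *minimal* if no proper subset is blocking. By duality, minimal blocking sets correspond to irredundant covers of $F^{d+1}$ by hyperplanes [1, Proposition 2.2]. We use three published bounds.

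- A set which meets every line of the affine plane over $F$ has at least $2q-1$ points (Jamison [14], Brouwer and Schrijver [4]).
- A blocking set in $\mathrm{PG}(2,q)$ which contains no line has at least $q+\sqrt q+1$ points (Bruen [5]).
- If $q$ is an odd prime, such a set has at least $3(q+1)/2$ points (Blokhuis [2]).

We claim no novelty for the geometry below. In particular, the reduction to the plane and the resulting gap are known for hyperplane covers [12, 15], and the examples in (d) are classical. Proofs are included because we need covers by subspaces of arbitrary codimension.

**Proposition 13.** (a) *Every $c\ge2q$ is in $D(F)$.*

(b) *A number $c<2q$ is in $D(F)$ iff some $\mathrm{PG}(d,q)$ has a minimal blocking set of size $c$.*

(c) *If $c\in D(F)$ and $q+1<c<2q$, then $\mathrm{PG}(2,q)$ has a blocking set of size at most $c$ which contains no line.*

(d) *If $k$ divides $q-1$ and $k<q-1$, then $2q+1-k\in D(F)$.*

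**Proof.** (a) In $\mathrm{PG}(2,q)$ take two lines through a point $O$, with further points $P_1,\dots,P_q$ and $P'_1,\dots,P'_q$. For $1\le j\le q-1$, cover the plane by the other $q-1$ lines through $O$, the joining lines $P_iP_i'$ for $i\le j$, and the single points $P_i,P_i'$ for $i>j$. Each $P_i$ and $P_i'$ is covered once. Each chosen line through $O$ has $q$ further points, of which at most $j$ lie on joining lines. So the cover is irredundant. Its size $3q-1-j$ takes all $q-1$ values from $2q$ to $3q-2$, and as a cover of $F^3$ it has a one-dimensional member.

If $H_1,\dots,H_{c-1},\langle v\rangle$ is an irredundant cover of $U$, then the spaces $H_i\oplus F$ and $\langle(v,b)\rangle$, $b\in F$, form an irredundant cover of $U\oplus F$. It has size $c+q-1$ and again has a one-dimensional member. Iterating gives all $c\ge2q$.

(b) Let $H_1,\dots,H_c$ be an irredundant cover of a finite-dimensional space, and suppose that $H_1$ has codimension at least two. Take a private vector $v\in H_1$ and a two-dimensional subspace $W$ with $W\cap H_1=0$. In the projective plane of $\langle v\rangle\oplus W$, the member $H_1$ covers only the point $\langle v\rangle$. The trace of each other member lies in a line avoiding this point. Dually, at most $c-1$ points meet all lines of an affine plane, so $c\ge2q$. Hence covers with $2\le c<2q$ consist of hyperplanes, and duality applies.

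(c) By (b) there is a minimal blocking set of size $c$. It contains no line, as a line is already blocking. It suffices to show that a blocking set $X$ in $\mathrm{PG}(d,q)$, $d\ge3$, with no line and fewer than $2q$ points yields such a set, no larger, in a smaller dimension $d'\ge2$.

If every plane contains at most $q$ points of $X$, project from a point outside $X$. The image is blocking and contains no line. Otherwise some plane $\Pi$ contains at least $q+1$ points of $X$. If a line of $\Pi$ missed $X$, projection from that line would give a blocking set in $\mathrm{PG}(d-2,q)$. It would have at least $q+1$ points, one of them the image of $X\cap\Pi$, and so $X$ would have at least $2q+1$ points. Hence $X\cap\Pi$ is blocking in $\Pi$.

(d) Let $A$ be the subgroup of order $k$ of $F^*$. Let $\alpha$ range over $A$ and $\beta$ over $F^*-A$. Consider the $2q+1-k$ hyperplanes
$$x=0,\quad y=0,\quad z=0,\quad y=\beta x,\quad z=\beta y,\quad z=\alpha x.$$
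They cover $F^3$, since $y/x\in A$ and $z/y\in A$ imply $z/x\in A$. Private vectors are, in this order, $(0,1,1)$, $(1,0,\beta)$, $(1,1,0)$, $(1,\beta,\beta)$, $(1,1,\beta)$ and $(1,1,\alpha)$. □

**Corollary 14.** *Write $\mathbf S_n=[n,n]\mathbf{StreamEx}_F$. If $F$ is an infinite recursive field, all $\mathbf S_n$ coincide. If $F$ has $q$ elements, then $\mathbf S_{n-1}\supset\mathbf S_n$ for all $n\ge2q$. If $q$ is an odd prime, then*
$$\mathbf S_1=\dots=\mathbf S_q\ \supset\ \mathbf S_{q+1}=\dots=\mathbf S_{(3q+1)/2}\ \supset\ \mathbf S_{(3q+3)/2}.$$
*For $q\le7$ the whole hierarchy is as follows.*

| $q$ | all $n$ with $\mathbf S_{n-1}\supset\mathbf S_n$ |
|---|---|
| 2 | $n\ge3$ |
| 3 | $n=4$ and $n\ge6$ |
| 4 | $n=5$ and $n\ge7$ |
| 5 | $n=6$ and $n\ge9$ |
| 7 | $n=8$ and $n\ge12$ |

**Proof.** Combine Theorem 11, Fact 3 and Proposition 13 with the bounds of Bruen and Blokhuis. The size $3(q+1)/2$ comes from $k=(q-1)/2$, and the size $13$ for $q=7$ comes from $k=2$. The size $7$ for $q=4$ comes from the Baer subplane $\mathrm{PG}(2,2)$, a minimal blocking set in $\mathrm{PG}(2,4)$. □

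## 6 Teams with One Successful Learner

Theorem 8(b) applies to all success ratios, but only before the first proper cover appears. The next result shows that it cannot be extended to any later plateau.

**Theorem 15.** *For every recursive field $F$ and all $r,n\ge1$,*
$$[1,r]\mathbf{StreamEx}_F\subseteq[1,n]\mathbf{StreamEx}_F\quad\text{iff}\quad r=n\ \text{ or }\ r<n\le\mathrm{card}(F).$$

**Proof.** The inclusions follow from Theorem 8(b) and Fact 3. The case $n<r$ is treated at the end. So let $F$ have $q$ elements and let $n>\max(r,q)$. If $r\le q$ or $r\ge2q-1$, then $D(F)$ contains $q+1$ or $r+1$, respectively, and Theorem 10 gives the noninclusion. Assume therefore that $q+1\le r\le2q-2$, and put $a=2q-r$.

*The class.* Identify $V_F$ with $C\oplus\bigoplus_xE_x$, where $C$ has basis $\{b_{e,z}:e,z\in\mathbb N\}$ and $E_x=F^{x+2}$. Let $\mathcal P_x$ consist of all hyperplanes of $E_x$, and take $\psi$ and $B$ from Lemma 9. For a finite set $J$, put
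$$C_e(J)=\langle\{b_{e,z}:z=0\text{ or }z\notin J\}\rangle .$$
Let $\Phi_0,\Phi_1,\dots$ be the standard numbering of the two-place partial $K$-recursive functions, with values read as finite sets. The class $\mathcal L$ contains the following spaces, whenever the value of $\Phi_e$ involved is defined:

1. $C_e(\Phi_e(0,k))+B$ for $1\le k\le a$;
2. $C_e(\Phi_e(j,x))+B+E_x$ for $j\in\{1,2\}$ and $x\notin\mathrm{dom}(\psi)$.

*Learning from $r$ streams.* Note that $r=a+2(r-q)$. Assign one member to each $k$ and a group of $r-q$ members to each $j$. The first vector with nonzero $C$-component triggers a synchronization, which reveals $e$. A member also makes a request if the projections of its own data span some block $E_x$ while those of the synchronized data do not. On a target in $\mathcal L$, this causes at most one further synchronization.

The member for $k$ conjectures the corresponding space of type 1, using the recursive approximation to $\Phi_e$. A member of group $j$ does the same for type 2, with the following guess for $x$. If the projections of the synchronized data span a block, it takes that block. Otherwise it takes the least $x$, not yet enumerated into $\mathrm{dom}(\psi)$, at which its own data have a nonzero projection.

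Targets of type 1 are clearly learnt. For a target of type 2 with parameters $j,x$, it suffices that the guess of some member of group $j$ converges to $x$. This holds if the projections of one stream span $E_x$. Otherwise the spans of the $r$ projected streams are proper subspaces covering $E_x$, so at least $q+1$ of them are nonzero. Only $q$ members lie outside group $j$, so some member of this group sees a nonzero projection at $x$. All other blocks with nonzero projections have indices in $\mathrm{dom}(\psi)$. Hence its guess converges to $x$.

*Failure with $n$ streams.* Suppose that $M_1,\dots,M_n$ $[1,n]\mathbf{StreamEx}$-learn $\mathcal L$. By the recursion theorem relative to $K$, we may use $e$ in defining $\Phi_e$. All searches below are $K$-recursive, since $K$ decides membership in, and stability on, r.e. sets. Write $L_k=C_e(\Phi_e(0,k))+B$.

*Step 1.* Put $\Phi_e(0,a)=\emptyset$, so that $L_a\in\mathcal L$. Search for a pair $(\sigma,s)$ with content in $L_a$ which is stable on $L_a$. It exists by Fact 5. Take $N\ge1$ above all $z$ such that $b_{e,z}$ has a nonzero coefficient in a vector of $\sigma$. For $k<a$, put $\Phi_e(0,k)=\{N,\dots,N+a-k-1\}$. Then
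$$\mathrm{ctnt}(\sigma)\subseteq L_1\subset\dots\subset L_a .$$

*Step 2.* Search for a pair $(\tau,S)$ with $\mathrm{ctnt}(\tau)\subseteq L_1$ and $\mathrm{card}(S)=a$ which is stable on $L_1$.

To see that one exists, choose an $L_1$-extension $\tau'$ of $\sigma$ and a set $S'\ni s$ such that $(\tau',S')$ is stable on $L_1$, with $S'$ as large as possible. After any $L_1$-extension of $\tau'$, any member outside $S'$ can be forced to change its mind by a further $L_1$-extension. So $\tau'$ has an infinite continuation with data from $L_1$ on which all these members diverge. Replace the continuation of stream $s$ by a text for $L_k$. Since $(\tau',s)$ is stable on $L_a$, Lemma 6 shows that no hypothesis is affected. The result is a streamed text for $L_k$, so some $M_i(\tau')$ with $i\in S'$ is an index for $L_k$. This holds for each $k$. Hence $\mathrm{card}(S')\ge a$, and the search succeeds.

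*Step 3.* Put $\Phi_e(1,x)=\Phi_e(0,1)$. Say that a member $i$ *settles* on a hyperplane $P$ of $E_x$ if there is a finite sequence $\alpha$ with content in $L_1+P$ after which no further data from $L_1+P$ or pauses change the hypothesis of $M_i^\tau$. If $i$ does not settle on $P$, then $M_i^\tau$ diverges on some text for $L_1+P$.

To compute $\Phi_e(2,x)$, search for a pencil $P_0,\dots,P_q$ in $E_x$, distinct members $i_0,\dots,i_q$, and sequences $\alpha_l$ witnessing that $i_l$ settles on $P_l$. If they are found, let $h_l=M_{i_l}^\tau(\alpha_l)$. Take $N'\ge N+a$ above all $z$ such that $b_{e,z}$ has a nonzero coefficient in a vector of $\tau$ or of some $\alpha_l$. Put
$$\Phi_e(2,x)=\Phi_e(0,1)\cup\{N'+l: 0\le l\le q,\ b_{e,N'+l}\in W_{h_l}\}.$$
This completes the definition of $\Phi_e$.

We now use the theorem of Graham, Leeb and Rothschild [9]: for fixed $q$ and a fixed number of colours, every colouring of the points of a projective space over $F$ of sufficiently large dimension has a monochromatic line. By its dual form and Lemma 9, we can choose $x\notin\mathrm{dom}(\psi)$ such that

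(i) $(\tau,S)$ is stable on $L_1+P$ for every hyperplane $P$ of $E_x$;

(ii) every colouring of these hyperplanes with $2^n$ colours has a monochromatic pencil;

(iii) no $M_i^\tau$ converges on $\#^\infty$ to an index for a space $Z+B+E_x$ with $Z$ a subspace of $C$.

Here (iii) excludes at most $n$ values of $x\notin\mathrm{dom}(\psi)$. Colour each hyperplane by the set of members which settle on it, and let $Y$ be the colour of a monochromatic pencil. By (i), $S\subseteq Y$.

*Case 1: $\mathrm{card}(Y)\le q$.* At least $a+n-q\ge q+1$ members lie in $S$ or outside $Y$. Assign the hyperplanes $P$ of the pencil to $q+1$ of them. Continue their streams after $\tau$ with texts for the respective spaces $L_1+P$, chosen so that the members outside $Y$ diverge. Continue all other streams with pauses. This is a streamed text for $L_1+E_x\in\mathcal L$, and Lemma 6 applies by (i). Each member diverges or behaves as on $\#^\infty$. By (iii), all fail.

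*Case 2: $\mathrm{card}(Y)\ge q+1$.* Then the search in Step 3 succeeds. Let $Z=C_e(\Phi_e(2,x))$, and use the objects found by that search. Continue stream $i_l$ after $\tau$ with $\alpha_l$ and then a text for $Z+B+P_l\subseteq L_1+P_l$. Continue the other streams with pauses. By the choice of $N'$, this is a streamed text for $Z+B+E_x\in\mathcal L$, and Lemma 6 applies again. The member $i_l$ converges to $h_l$, but $W_{h_l}$ differs from the target at $b_{e,N'+l}$. The other members fail by (iii).

Both cases contradict the assumption on the team.

Finally let $n<r$, with $F$ any recursive field. Take $a=r$ and $B=0$, and keep only the spaces of type 1. This class is learnt by $r$ members as above. Steps 1 and 2 show that any team which learns it has at least $r$ members. □

## 7 Learning Subgroups from Streams

The spaces in Theorem 10 are not required to have finite generating sets. For groups, the same separations can be obtained with finitely generated targets. We use two results from group theory.

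- Every finitely generated, recursively presented group embeds in a finitely presented group with the same centre (Ould Houcine [17]).
- Let $G$ be free on finitely many generators and let $\pi:G\to Q$ be the quotient map of a finite presentation. Then $\{(g,h):\pi(g)=\pi(h)\}$ is generated by the pairs $(y,y)$ for the generators $y$ and the pairs $(1,\rho)$ for the relators $\rho$ (Mihailova [16]).

**Theorem 16.** (a) *Every $\mathbf{Ex}$-learnable class of subgroups of a recursive group is $[2,2]\mathbf{StreamEx}$-learnable.*

(b) *For every $r\ge2$ there is a recursive sequence of finite subsets of $\mathrm{SL}_4(\mathbb Z)$ such that the subgroups they generate form a class in*
$$[r,r]\mathbf{StreamEx}-\bigcup_{n>r}[1,n]\mathbf{StreamEx}.$$

**Proof.** Part (a) follows from Fact 3(a) and Theorem 8(a).

For (b), let $F$ have two elements, so that $r+1\in D(F)$. Take $B$ and $\mathcal L$ from the proof of Theorem 10 with $c=r+1$. The members of $\mathcal L$ have the form $B+\Gamma$, where $\Gamma$ runs through a recursive list of finite subspaces. Let $b_0,b_1,\dots$ be the standard basis of $V_F$.

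We first place $V_F/B$ in the centre of a finitely generated group, by a construction going back to Hall [10]. Let $H\subseteq\mathrm{GL}_3(\mathbb Z[t,t^{-1}])$ be generated by $\delta=\mathrm{diag}(1,t,1)$, $I+e_{12}$ and $I+e_{23}$, where the $e_{ij}$ are matrix units. The commutator of $\delta^{-k}(I+e_{12})\delta^k$ and $I+e_{23}$ is $z_k=I+t^ke_{13}$. The elements $z_0,z_1,\dots$ are central and freely generate an abelian group. Let $N$ consist of the finite products $\prod z_k^{n_k}$ with $\sum n_kb_k\in B$. This is an r.e. central subgroup, so $H/N$ is recursively presented. The map $b_k\mapsto z_kN$ extends to a homomorphism $\theta$ from $V_F$ into the centre of $H/N$, with kernel $B$.

By Ould Houcine's theorem, we may regard $\theta$ as a map into the centre of a finitely presented group $Q$. Let $\pi:G\to Q$ be as above. From $v$ one can compute a word $w_v\in G$ with $\pi(w_v)=\theta(v)$. Hence the relation
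$$R=\{(v,(g,h)):\pi(h)=\pi(g)\theta(v)\}$$
is r.e. For $L=B+\Gamma\in\mathcal L$, let $L^*=R[L]$ be the image of $L$ under $R$. It is a subgroup of $G\times G$, because $\theta(L)$ is a central subgroup. It is generated by Mihailova's generators together with the pairs $(1,w_v)$ for $v\in\Gamma$. Since $\ker\theta=B\subseteq L$, we also have $R^{-1}[L^*]=L$.

The group $\mathrm{SL}_2(\mathbb Z)$ contains free groups of every finite rank. So $G\times G$ embeds recursively in $\mathrm{SL}_4(\mathbb Z)$ by block diagonal matrices, and we identify it with its image.

It remains to show that $\mathcal L$ and $\mathcal L^*=\{L^*:L\in\mathcal L\}$ satisfy the same criteria. Translate a text symbol by symbol. At step $u$, output the least element not yet output which is related, within $u$ steps of the enumeration of $R$, to a datum read so far. Output $\#$ if there is none. This turns a text for $X$ into a text for $R[X]$, and it preserves prefixes and lengths. Applied to each stream, it turns a streamed text for $L$ into one for $L^*$.

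Each member can translate both its own input and the synchronized data. So a team for $\mathcal L^*$ yields a team for $\mathcal L$ with the same parameters, once each hypothesis $e$ is replaced by an index for $R^{-1}[W_e]$. Exchanging $R$ and $R^{-1}$ gives the converse. Theorem 10 now proves (b). □

**Remark 17.** Part (b) fails for $\mathrm{SL}_2(\mathbb Z)$. This group is virtually free, so membership in its finitely generated subgroups is uniformly decidable. A recursive sequence of finite generating sets therefore gives an indexed family, to which [13, Theorem 8] applies.

## 8 Conclusion

For classes of subspaces over a recursive field and success ratios above $2/3$, an additional stream reduces learning power exactly when the new number of streams is the size of an irredundant cover. When one successful member suffices, the only inclusions between different team sizes are those with $r<n\le\mathrm{card}(F)$. For subgroups, the separation of Jain, Stephan and Ye survives at every step except the first, and finitely generated matrix groups witness it.

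Three questions remain. We have not determined the inclusions for all other success ratios up to $2/3$. For general $q$, an explicit list of the losses below $2q$ is equivalent to a list of the sizes of minimal blocking sets in that range, which we do not provide. Finally, we do not know whether Theorem 16(b) holds in $\mathrm{SL}_3(\mathbb Z)$.
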